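\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\UCb}{\mathrm{UC}_b}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\Hcv}{H_{\mathrm{CV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sg}{(\mathrm{S}_\gamma)}
\DeclareMathOperator{\im}{Im}

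\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title[Stationary HJB Equations without Lifting]{Stationary Hamilton--Jacobi--Bellman Equations without Lifting: Partial Smoothing Suffices for Parabolic Systems with Polynomially Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study stationary Hamilton--Jacobi--Bellman equations for Ornstein--Uhlenbeck dynamics with an unbounded control operator. We assume that the semigroup is analytic on the state space and on the range of the noise operator, and that this range contains the domain of a power of the generator. In the theory of partial smoothing, state-dependent running costs are treated by lifting the state to a space of trajectories and imposing a stronger smoothing condition there. We prove that the original, unlifted condition of Gozzi and Masiero, with a rate $t^{-\gamma}$ and $\gamma<1$, is sufficient. The observation operator may have any rank and the discount rate is arbitrary. The Hamiltonian need only be Borel in the observed state, uniformly Lipschitz in the gradient, and bounded at zero gradient. Conversely, solvability for all bounded, uniformly continuous costs of the observation forces the unlifted condition for every $\gamma>1$, and $\gamma=1$ is not sufficient. For the heat equation with Dirichlet boundary control and noise operator $(-\Delta)^{-\beta}$, the lifted condition holds only if the observation involves finitely many eigenmodes, whereas our theorem covers every bounded Borel cost of the temperature in an interior region.
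\end{abstract}

\maketitle

\section{Introduction}

This paper concerns stationary Hamilton--Jacobi--Bellman (HJB) equations
\begin{equation}\label{eq:HJB}
\lambda v(x)=\cA v(x)+F\big(x,\nabla^B v(x)\big),
\end{equation}
which arise in the discounted control of $\dd X=(AX+Bu)\dd t+G\dd W$ in a Hilbert space $H$. Here $\cA$ generates the transition semigroup $P_t$ of the uncontrolled equation, and $\nabla^Bv$ is the gradient in the control directions, from which optimal feedbacks are built. The model case is the heat equation with distributed noise, controlled through its Dirichlet boundary values. It combines three difficulties. The operator $B$ is unbounded and does not act in the range of $G$. The smoothing rate of $P_t$ in the control directions is not integrable at $t=0$. Finally, the running cost depends on the state.

The first two features rule out backward stochastic equations and the classical fixed point argument for mild solutions, see \cite[Chapters 4 and 6]{FaGoSw17}. Differentiability can also be obtained from viscosity solutions, as in \cite{dFSW}, but that work needs regular data and bounded control operators.

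Gozzi and Masiero \cite{GoMa17,GoMa23} observed that $P_t$ may still regularize the functions of an observation $\cP x$. With $Q_t$ denoting the covariance of the uncontrolled state, their \emph{partial smoothing} condition reads
\begin{equation}\label{eq:static_intro}
\big\|(\cP Q_t\cP^*)^{-1/2}\cP e^{tA}B\big\|\le \kappa_0\,t^{-\gamma}\qquad\text{for some }\gamma<1.
\end{equation}
It allows one to solve finite horizon problems in which only the terminal cost depends on the state; see also \cite{BodF26}. State-dependent running costs were left open in \cite{GoMa23}. The obstacle is that $v$ is not a function of $\cP x$, so \eqref{eq:static_intro} does not apply to $F(\cdot,\nabla^Bv)$. The remedy proposed in \cite{GoMa25} is to replace $\cP$ in \eqref{eq:static_intro} by the lifting $\Upsilon x=(\cP e^{sA}x)_{s>0}$. Under this stronger condition, the stationary equation was solved by Bolli and Gozzi \cite{BoGo25} for large $\lambda$. Bolli and Fuchs \cite{BoFu26}, who call $\Upsilon$ the Projected Evolutionary Lifting, treat all $\lambda>0$ for uniformly continuous costs and concave Hamiltonians. They motivate the lifting by the inability of the existing theory to handle running costs under \eqref{eq:static_intro} alone.

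We make two contributions for parabolic systems with nondegenerate noise, in the sense of Hypothesis \ref{hp:system}. The first is that no lifting is needed. Theorem \ref{thm:main} shows that \eqref{eq:static_intro} implies well-posedness of \eqref{eq:HJB} for every $\lambda>0$, with a H\"older continuous gradient $\nabla^Bv$. The rank of $\cP$ is arbitrary. The Hamiltonian is Lipschitz in the gradient and bounded at zero gradient. It need not be concave, and it may be merely Borel in $x$, provided that it is Lipschitz along $\ker\cP$. Theorem \ref{thm:converse} shows that \eqref{eq:static_intro} is necessary up to the critical exponent $\gamma=1$.

The second contribution is that the lifting cannot reach these results. For the Dirichlet problem with $G=(-A)^{-\beta}$, the lifted condition holds only if $\cP$ sees finitely many eigenmodes, in which case the lifted problem is finite dimensional (Proposition \ref{prop:lifting}). In particular, it fails for every nonzero sensor supported away from the boundary, so \cite[Proposition 5.4]{BoFu26} does not hold in the stated generality. Theorem \ref{thm:main} proves well-posedness for the costs considered there, and for all bounded Borel costs of the temperature in an interior region.

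As consequences we obtain a verification theorem and, for exponentially stable semigroups, a solution of the ergodic HJB equation; compare \cite{DHT,CGT} for ergodic problems with bounded control operators. We also obtain weak existence and uniqueness in law for every bounded Borel feedback of the observation. Results on uniqueness by noise such as \cite{BOS} use smoothing of the full state. For general coefficients of the full state and drifts as singular as Dirichlet data, uniqueness can fail even under H\"older continuity \cite{LYL}.

The proof replaces the fixed point argument by an a priori estimate. We test the differentiated equation along the optimal process, as in the adjoint method of Evans \cite{Ev10}. The response $e^{tA}Bk$ to an impulse then matters only modulo $\ker\cP$, and \eqref{eq:static_intro} provides a representative of small energy. This representative is not a trajectory of the system. We cut it into pieces supported in dyadic time windows and let the noise create and remove each piece within its window. The resulting bound, Proposition \ref{prop:window}, is in the spirit of Davie's estimate \cite{Da07}. Its proof also uses the device of removing the drift shortly before the observation time, which comes from \cite{FoPr10,DeRo14}.

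Analyticity and nondegeneracy are used throughout. We make no claim about wave equations or equations with delay.

Section \ref{sec:setup} fixes the setting, and Section \ref{sec:smoothing} derives the consequences of \eqref{eq:static_intro} that we need. Section \ref{sec:main} contains the two main theorems and their proofs. Section \ref{sec:appl} treats feedback controls and the heat equation.

\section{Preliminaries and Setup}\label{sec:setup}

The state space $H$, the control space $K$ and the noise space $\Xi$ are real separable Hilbert spaces, with norms $|\cdot|$. We write $B_b$, $C_b$ and $\UCb$ for the bounded functions that are Borel, continuous and uniformly continuous, respectively, and $D_z\phi$ for the derivative of $\phi$ in the direction $z$. Inverses of operators that are not injective are pseudoinverses.

Let $\Hbar\supseteq H$ be a Hilbert space and $B\in\cL(K,\Hbar)$. For $\phi\colon\Hbar\to\bR$, we denote by $\nabla^B\phi(x)\in K$ the Fr\'echet gradient of $k\mapsto\phi(x+Bk)$ at $k=0$. The space $C_b^{1,B}(\Hbar)$ consists of the functions $\phi$ such that $\phi$ and $\nabla^B\phi$ are bounded and continuous. If both are also uniformly continuous, we write $\phi\in\UCb^{1,B}(\Hbar)$.

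We will use the Landau--Kolmogorov inequality. If $\phi$ is a smooth function from $[\frac12,1]$ into a Hilbert space and $0\le j<l$, then
\begin{equation}\label{eq:LK}
\|\phi^{(j)}\|_\infty\le C_l\big(\|\phi\|_\infty+\|\phi\|_\infty^{1-j/l}\|\phi^{(l)}\|_\infty^{j/l}\big).
\end{equation}

\subsection{Setup of the Control Problem}
Let $A$ generate a strongly continuous semigroup on $H$, and fix $\omega$ larger than its type. For $s\in\bR$, let $H_s$ be the fractional power space with norm $|(\omega-A)^sx|$. We use the same symbols for $A$ and $e^{tA}$ on all these spaces. The following hypothesis is in force throughout.

\begin{hypothesis}\label{hp:system}
\leavevmode
\begin{enumerate}[(i)]
\item The semigroup $e^{tA}$ is analytic, and $B\in\cL(K,\Hbar)$, where $\Hbar=H_{-\theta}$ for some $\theta\in(\frac12,1)$.
\item We have $G\in\cL(\Xi,H)$, and $Q_t=\int_0^te^{sA}GG^*e^{sA^*}\dd s$ is trace class for all $t>0$.
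\item The Hilbert space $E=\im G$, with norm $|z|_E=|G^{-1}z|$, contains $H_\beta$ for some $\beta\ge0$. Moreover, $e^{tA}$ restricts to a strongly continuous analytic semigroup on $E$.
\end{enumerate}
\end{hypothesis}

\begin{remark}
Part (iii) holds whenever $\im G=H_\beta$. There is no upper bound on $\beta$, and $G$ need not commute with $A$. The requirement $\theta>\frac12$ is no restriction, since $\Hbar$ can be enlarged. It makes $G$ a Hilbert--Schmidt operator into $\Hbar$. Indeed, (ii) gives $\|e^{rA}G\|_{\mathrm{HS}}\le Cr^{-1/2}$ for $r\le1$, and $(\omega-A)^{-\theta}$ is a multiple of $\int_0^\infty r^{\theta-1}e^{-\omega r}e^{rA}\dd r$.
\end{remark}

By analyticity and the Closed Graph Theorem, for $j\ge0$ and $t$ in a bounded interval,
\begin{equation}\label{eq:analytic}
|A^je^{tA}z|\le C_jt^{-j-\theta}|z|_{\Hbar},\qquad |A^je^{tA}z|_E\le C_jt^{-j}\min\big\{|z|_E,\ t^{-\theta-\beta}|z|_{\Hbar}\big\}.
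\end{equation}

A \emph{bounded control} is a bounded, progressively measurable, $K$-valued process $u$ on a filtered probability space that carries an $(\cF_t)$-cylindrical Wiener process $W$ on $\Xi$. The corresponding state, started at $x\in\Hbar$, is
\begin{equation}\label{eq:state}
X(t)=e^{tA}x+\int_0^te^{(t-r)A}Bu(r)\dd r+W_A(t),\qquad W_A(t)=\int_0^te^{(t-r)A}G\dd W(r).
\end{equation}
It has continuous paths in $\Hbar$, and $X(t)\in H$ almost surely for each $t>0$. For $t\le T$, we denote by $X^t(T)$ the state at time $T$ when the control is switched off at time $t$. Thus $X^T(T)=X(T)$ and
\begin{equation}\label{eq:stopped}
X^t(T)-X^s(T)=\int_s^te^{(T-r)A}Bu(r)\dd r,\qquad s\le t\le T.
\end{equation}
For $\phi\in B_b(H)$, $x\in\Hbar$ and $t,\lambda>0$, we set
\[
P_t\phi(x)=\bE\big[\phi(e^{tA}x+W_A(t))\big],\qquad T_\lambda\phi(x)=\int_0^\infty e^{-\lambda t}P_t\phi(x)\dd t .
\]

Let $U\subseteq K$ be nonempty, closed and bounded, and let $\cU$ be the set of $U$-valued controls. Given $\ell_0\in B_b(H)$ and $\ell_1\in B_b(U)$, the cost functional and the value function are
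\[
J_\lambda(x;u)=\bE\int_0^\infty e^{-\lambda t}\big[\ell_0(X(t))+\ell_1(u(t))\big]\dd t,\qquad V_\lambda(x)=\inf_{u\in\cU}J_\lambda(x;u).
\]
The associated HJB equation is \eqref{eq:HJB} with $F(x,p)=\ell_0(x)+\Hmin(p)$, where $\Hmin(p)=\inf_{u\in U}\Hcv(p;u)$ and $\Hcv(p;u)=\ip{p}{u}+\ell_1(u)$.

\section{Partial Smoothing and its Properties}\label{sec:smoothing}

We fix an observation operator $\cP\in\cL(H)$ and write $N=\ker\cP$. In this section, we restate partial smoothing as a splitting of $e^{tA}Bk$ into a part that the noise reaches cheaply and a part in $N$. We then collect the properties of $T_\lambda$.

\subsection{The Partial Smoothing Condition}

\begin{definition}
Let $\gamma>0$. We say that $\Sg$ holds if there is $\kappa_0$ such that, for all $t\in(0,1]$,
\[
\im(\cP e^{tA}B)\subseteq\im(\cP Q_t\cP^*)^{1/2}\quad\text{and}\quad\big\|(\cP Q_t\cP^*)^{-1/2}\cP e^{tA}B\big\|\le\kappa_0t^{-\gamma}.
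\]
\end{definition}

For $\gamma<1$, this is the short-time content of \cite[Hypothesis 5.7]{GoMa23} and \cite[Hypothesis 3.8]{BoGo25}. Set $\cG_th=\int_0^te^{(t-r)A}Gh(r)\dd r$ for $h\in L^2(0,t;\Xi)$, so that $Q_t=\cG_t\cG_t^*$. By \cite[Appendix B]{DPZa14}, $\Sg$ means that for every $k\in K$ and $t\le 1$ there is $h$ with
\begin{equation}\label{eq:energy}
\cP\cG_th=\cP e^{tA}Bk\quad\text{and}\quad\|h\|_{L^2}\le\kappa_0t^{-\gamma}|k|.
\end{equation}
The range of $\cG_t$ is a classical trace space. For $z\in E$ and $t>0$, put
\[
\|z\|_t^2=t^{-1}|z|_E^2+\int_0^1|Ae^{sA}z|_E^2\dd s,
\]
and let $\cH$ be the Hilbert space on which these equivalent norms are finite. We set $\nu=\frac12+\theta+\beta$.

\begin{lemma}\label{lem:trace}
\leavevmode
\begin{enumerate}[(i)]
\item For $t\le1$, the operator $\cG_t$ maps onto $\cH$, and $\|\cG_th\|_t\le C\|h\|_{L^2}$. It has a linear right inverse $z\mapsto h$ with $\|h\|_{L^2}\le C\|z\|_t$.
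\item For $t\le3$, we have $\|e^{tA}z\|_t\le Ct^{-1/2}|z|_E$ and $\|A^je^{tA}z\|_t\le C_jt^{-j-\nu}|z|_{\Hbar}$.
\item For $t>0$, the operator $e^{tA}\colon\Hbar\to E$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $h$ by zero and let $y(r)=\cG_rh$. Analytic semigroups on Hilbert spaces have maximal $L^2$-regularity \cite{dS64}, that is, $\|Ay\|_{L^2(0,2;E)}\le C\|h\|_{L^2}$. Since $y(t+s)=e^{sA}\cG_th$ and $|\cG_th|_E\le Ct^{1/2}\|h\|_{L^2}$, the first bound in (i) follows. Conversely, for $z\in\cH$ take
\[
h(r)=t^{-1}G^{-1}\big(e^{(t-r)A}z-2rAe^{(t-r)A}z\big).
\]
Then $\|h\|_{L^2}\le C\|z\|_t$, and $e^{(t-r)A}Gh(r)$ is the derivative of $r\mapsto\frac rte^{2(t-r)A}z$. Hence $\cG_th=z$.

Part (ii) follows from \eqref{eq:analytic}. By (i) and (ii), for $t\le1$ the operator $e^{tA}\colon\Hbar\to H$ factors through the Hilbert--Schmidt operator $\cG_t$. The semigroup law and \eqref{eq:analytic} now give (iii).
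\end{proof}

Let $\pi_t$ be the orthogonal projection of $(\cH,\|\cdot\|_t)$ onto the orthogonal complement of $N\cap\cH$. Then $z-\pi_tz\in N$, and
\[
d_t(z)\coloneqq\|\pi_tz\|_t=\min\{\|z'\|_t : z'\in\cH,\ \cP z'=\cP z\}.
\]
By \eqref{eq:energy} and Lemma \ref{lem:trace}, the condition $\Sg$ is equivalent to
\begin{equation}\label{eq:quotient}
d_t(e^{tA}Bk)\le Ct^{-\gamma}|k|\qquad\text{for }0<t\le1,\ k\in K.
\end{equation}

\subsection{Splitting the Control Directions}
In this subsection we assume $\Sg$ with $\gamma<1$, and we fix $\sigma\in(\max\{\gamma,\theta\},1)$. We set $B_\eps=e^{\eps A}B$ for $\eps\in[0,1]$. All constants are independent of $\eps$.

\begin{lemma}\label{lem:split}
Let $j\in\{0,1,2\}$, $|k|\le1$, $0<\tau\le1$ and $\tau\le t\le2$. Then $z=A^je^{tA}B_\eps k$ satisfies
\[
\|\pi_\tau z\|_\tau+|z-\pi_\tau z|\le C\tau^{-1/2}\,t^{1/2-j-\sigma}.
\]
\end{lemma}

\begin{proof}
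The right-hand side decreases in $t$, so it suffices to treat $\eps=0$ and $t\le3$. The definition of the norms gives $d_t\le d_\tau\le(t/\tau)^{1/2}d_t$ for $\tau\le t$.

Let $t\le1$ and $\phi(s)=\pi_te^{stA}Bk$ for $s\in[\frac12,1]$. Then $\|\phi(s)\|_t\le d_{st}(e^{stA}Bk)\le Ct^{-\gamma}$, and $\|\phi^{(l)}(s)\|_t\le C_lt^{-\nu}$ by Lemma \ref{lem:trace}(ii). We apply \eqref{eq:LK} with $l$ so large that $\gamma+2\nu/l\le\sigma$, and obtain $d_t(z)\le Ct^{-j-\sigma}$. For $1\le t\le3$, this bound is immediate from Lemma \ref{lem:trace}(ii). The estimate of $\|\pi_\tau z\|_\tau=d_\tau(z)$ follows. Finally, $|z-\pi_\tau z|\le Ct^{-j-\theta}+C\|\pi_\tau z\|_\tau$, and $\theta<\sigma$.
\end{proof}

The next lemma shows that switching off the control shortly before time $T$ has little effect on a function that is regular only along $N$. For $\alpha\in(0,1)$ and $f\colon H\to\bR$, we write
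\[
[f]_\alpha=\sup\big\{|f(x+n)-f(x)|\,|n|^{-\alpha} : x\in H,\ 0\ne n\in N\big\},
\]
with $[f]_\alpha=0$ if $N=\{0\}$.

\begin{lemma}\label{lem:switch}
Let $X$ be given by \eqref{eq:state}, with $B_\eps$ in place of $B$ and $|u|\le L$. Let $f\in C_b(H)$, $0\le t<T\le1$, and $\xi=\int_0^T\ip{h}{\dd W}$ with $h$ deterministic. Then
\[
\big|\bE\big[\big(f(X(T))-f(X^t(T))\big)\xi\big]\big|\le C\big(\|f\|_\infty+[f]_\alpha\big)(T-t)^{\alpha(1-\sigma)}\|h\|_{L^2},
\]
where $C$ may depend on $L$ and $\alpha$.
\end{lemma}

\begin{proof}
Put $s_i=2^{-i}(T-t)$, $t_i=T-s_i$ and $Y_i=X^{t_i}(T)$. By \eqref{eq:stopped} and Lemma \ref{lem:split} with $\tau=s_i$, for $i\ge1$ we have
\[
Y_i-Y_{i-1}=\int_{s_i}^{2s_i}e^{rA}B_\eps u(T-r)\dd r=z_i+n_i,\qquad n_i\in N,\qquad\|z_i\|_{s_i}+|n_i|\le Cs_i^{1-\sigma},
\]
where $z_i$ is $\cF_{t_i}$-measurable. Replacing $f(Y_i)$ by $f(Y_{i-1}+z_i)$ changes $\bE[f(Y_i)\xi]$ by at most $C[f]_\alpha s_i^{\alpha(1-\sigma)}\|h\|_{L^2}$.

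By Lemma \ref{lem:trace}(i), $z_i=\int_{t_i}^Te^{(T-r)A}Gg_i(r)\dd r$ for an $\cF_{t_i}$-measurable $g_i$, supported in $[t_i,T]$, with $\|g_i\|_{L^2}\le Cs_i^{1-\sigma}$. Moreover, $Y_{i-1}$ is the sum of an $\cF_{t_i}$-measurable vector and $\int_{t_i}^Te^{(T-r)A}G\dd W$. The Cameron--Martin formula, applied conditionally on $\cF_{t_i}$, gives
\[
\bE[f(Y_{i-1}+z_i)\xi]=\bE\big[f(Y_{i-1})\big(\xi-\ip{h}{g_i}_{L^2}\big)\varrho_i\big],\qquad\varrho_i=\exp\Big(\int_{t_i}^T\ip{g_i}{\dd W}-\tfrac12\|g_i\|_{L^2}^2\Big).
\]
Since $\|\varrho_i-1\|_{L^2(\Omega)}\le Cs_i^{1-\sigma}$, this differs from $\bE[f(Y_{i-1})\xi]$ by at most $C\|f\|_\infty s_i^{1-\sigma}\|h\|_{L^2}$. We sum over $i$ and use that $Y_i\to X(T)$ in $H$.
\end{proof}

\subsection{The Resolvent Operator}
This subsection does not use $\Sg$. Let $\phi\in B_b(H)$ and $x,z\in\Hbar$. The Cameron--Martin formula gives the Bismut-type identity
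\begin{equation}\label{eq:bismut}
D_zP_s\phi(x)=\bE\Big[\phi\big(e^{sA}x+W_A(s)\big)\int_0^s\ip{h}{\dd W}\Big]\qquad\text{whenever }\cG_sh=e^{sA}z .
\end{equation}
By Lemma \ref{lem:trace}, and since $P_s=P_1P_{s-1}$ for $s>1$, it follows that
\begin{equation}\label{eq:smoothing}
|D_zP_s\phi(x)|\le C\|\phi\|_\infty\min\big\{(s\wedge1)^{-1/2}|z|_E,\ (s\wedge1)^{-\nu}|z|_{\Hbar}\big\}.
\end{equation}

\begin{lemma}\label{lem:resolvent}
Let $f\in B_b(H)$, $v=T_\lambda f$ and $\alpha_0=1/(4\nu)$. Then $D_zv$ exists for $z\in E$, is linear in $z$, and
\[
\Gamma\coloneqq\sup_{|z|_E\le1}\|D_zv\|_\infty\le C(\lambda^{-1/2}+\lambda^{-1})\|f\|_\infty .
\]
Moreover, for $x,y\in\Hbar$ and $|z|_E\le1$, with $C$ independent of $\lambda$,
\begin{align}
|v(x+y)-v(x)|&\le C(\|f\|_\infty+\Gamma)\big(|y|_{\Hbar}^{\alpha_0}+|y|_{\Hbar}\big),\label{eq:v_holder}\\
|D_zv(x+y)-D_zv(x)|&\le C(\|f\|_\infty+\Gamma)\min\big\{|y|_{\Hbar}^{\alpha_0},\ |y|_E^{3/4}\big\},\label{eq:Dv_holder}
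\end{align}
where $|y|_E=\infty$ for $y\notin E$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:smoothing}. For the others, we use
\begin{equation}\label{eq:duhamel}
v=\int_0^\delta e^{-\lambda s}P_sf\dd s+e^{-\lambda\delta}P_\delta v
\end{equation}
with $\delta=1$. For $s\le1$, the increment of $P_sf$ is at most $C\|f\|_\infty\min\{1,s^{-\nu}|y|_{\Hbar}\}\le C\|f\|_\infty s^{-1/4}|y|_{\Hbar}^{\alpha_0}$. The increment of $P_1v$ is at most $\Gamma|e^Ay|_E$. This proves \eqref{eq:v_holder}.

Since $D_zP_sf=P_{s/2}[D_{e^{sA/2}z}P_{s/2}f]$, the increment of $D_zP_sf$ is at most
\[
C\|f\|_\infty s^{-1/2}\min\big\{1,\ s^{-\nu}|y|_{\Hbar},\ s^{-1/2}|y|_E\big\}\le C\|f\|_\infty s^{-7/8}\min\big\{|y|_{\Hbar}^{\alpha_0},|y|_E^{3/4}\big\}.
\]
The increment of $D_zP_1v=P_1[D_{e^Az}v]$ is at most $C\Gamma\min\{1,|y|_{\Hbar}\}$. This proves \eqref{eq:Dv_holder}.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
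Let $w=T_\lambda g\in\UCb^{1,B}(\Hbar)$, where $g\in B_b(H)$ and $g\le c+L|\nabla^Bw|$ on $H$. Then $\lambda w\le c$.
\end{lemma}

\begin{proof}
Let $S=\sup w$ and $\eta>0$. By uniform continuity of $\nabla^Bw$, there is $r>0$ such that $S\ge w(x+rBk)\ge w(x)+r\ip{\nabla^Bw(x)}{k}-r\eta$ for all $x$ and $|k|\le1$. Hence $|\nabla^Bw|\le\eta+(S-w)/r$. By the resolvent identity,
\[
w=T_{\lambda+L/r}\big[g+\tfrac Lrw\big]\le\frac{c+L\eta+LS/r}{\lambda+L/r}.
\]
Taking the supremum gives $\lambda S\le c+L\eta$.
\end{proof}

\section{Main Results}\label{sec:main}

We consider the following class of Hamiltonians.

\begin{hypothesis}\label{hp:F}
The function $F\colon H\times K\to\bR$ is Borel, and there is $L\ge0$ such that, for $x\in H$, $p,p'\in K$ and $n\in N$,
\[
|F(x,0)|\le L,\quad|F(x,p)-F(x,p')|\le L|p-p'|,\quad|F(x+n,p)-F(x,p)|\le L(1+|p|)|n|.
\]
\end{hypothesis}

The last condition is automatic if $F$ depends on $x$ only through $\cP x$.

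\begin{definition}
A \emph{mild solution} of \eqref{eq:HJB} is a function $v\in C_b^{1,B}(\Hbar)$ such that $v=T_\lambda[F(\cdot,\nabla^Bv)]$ on $\Hbar$.
\end{definition}

\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hp:system} and \ref{hp:F}, and $\Sg$ for some $\gamma<1$. Let $\lambda>0$.
\begin{enumerate}[(i)]
\item Equation \eqref{eq:HJB} has exactly one mild solution $v$ in $\UCb^{1,B}(\Hbar)$, and $\lambda\|v\|_\infty\le L$.
\item There are $\alpha\in(0,1)$, a constant $C_*$ and a compact set $\cK\subset K$ such that, for $x,y\in\Hbar$,
\begin{equation}\label{eq:estimates}
\begin{gathered}
|v(x+y)-v(x)|\le C_*\big(|y|_{\Hbar}^\alpha+|y|_{\Hbar}\big),\\
|\nabla^Bv(x+y)-\nabla^Bv(x)|\le C_*|y|_{\Hbar}^\alpha,\qquad\nabla^Bv(x)\in\cK .
\end{gathered}
\end{equation}
The exponent $\alpha$ depends on neither $\lambda$ nor $F$. The constant $C_*$ and the set $\cK$ depend on $F$ only through $L$. They are independent of $\lambda$ if
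\begin{equation}\label{eq:stable}
e^{tA}\text{ is exponentially stable and }|F(x,p)-F(x',p)|\le L\text{ for all }x,x',p.
\end{equation}
\item For every $x\in\Hbar$ and every bounded control $u$, with $p(t)=\nabla^Bv(X(t))$, the process
\begin{equation}\label{eq:martingale}
e^{-\lambda t}v(X(t))+\int_0^te^{-\lambda s}\big[F(X(s),p(s))-\ip{p(s)}{u(s)}\big]\dd s
\end{equation}
is a martingale.
\end{enumerate}
\end{theorem}

The converse holds up to the critical exponent, and it already holds for linear equations.

\begin{theorem}\label{thm:converse}
Assume Hypothesis \ref{hp:system} and let $\lambda>0$. Suppose that \eqref{eq:HJB} has a mild solution for $F(x,p)=\bar\ell(\cP x)$, for every $\bar\ell\in\UCb(H)$. Then $\Sg$ holds for every $\gamma>1$.
\end{theorem}

The proofs are given in Sections \ref{sec:proof_main} and \ref{sec:proof_converse}. For Theorem \ref{thm:main}, we first solve a regularized equation in which the control acts in the range of the noise. We then prove \eqref{eq:estimates} uniformly in the regularization and conclude by compactness.

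\subsection{Auxiliary Results}\label{sec:aux}
We work under the assumptions of Theorem \ref{thm:main}. We call $F$ \emph{smooth} if it is of class $C^2$, and its first and second derivatives are bounded on $H\times\{|p|\le r\}$ for each $r$. In this subsection $F$ is smooth, and $B$ is replaced in \eqref{eq:HJB} and \eqref{eq:state} by $B_\eps$ with $\eps\in(0,1]$. We write $\nabla^\eps=\nabla^{B_\eps}$. Constants denoted by $C$ are independent of $\eps$ and $\lambda$, and depend on $F$ only through $L$.

Note that $B_\eps\in\cL(K,E)$. By Girsanov's theorem, the state equation therefore has a weak solution for every bounded Borel feedback that vanishes after a finite time.

\begin{lemma}\label{lem:regularized}
The regularized equation has a mild solution $v\in\UCb^{1,B_\eps}(\Hbar)$, and $\lambda\|v\|_\infty\le L$. The process \eqref{eq:martingale} is a martingale. The same holds if $X$ is started at a later time from a random state.
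\end{lemma}

\begin{proof}
We use continuation in the discount rate, as in \cite{BoFu26} and \cite[Section 4.6.2]{FaGoSw17}. By Lemma \ref{lem:resolvent}, there is $\lambda_0>\lambda$ such that, for each $\phi\in\UCb(\Hbar)$, the map $p\mapsto\nabla^\eps T_{\lambda_0}[F(\cdot,p(\cdot))+\phi]$ is a contraction of $\UCb(\Hbar;K)$. Hence $w=T_{\lambda_0}[F(\cdot,\nabla^\eps w)+\phi]$ has a unique solution $w=\cR\phi\in\UCb^{1,B_\eps}(\Hbar)$. Lemma \ref{lem:max} gives $\lambda_0\|\cR\phi-\cR\phi'\|_\infty\le\|\phi-\phi'\|_\infty$. Thus $\phi\mapsto\cR((\lambda_0-\lambda)\phi)$ has a fixed point $v$. By the resolvent identity,
\[
v=T_\lambda f,\qquad f\coloneqq F(\cdot,\nabla^\eps v)\in C_b(H).
\]
The bound on $v$ follows from Lemma \ref{lem:max}.

For $\phi\in C_b^1(H)$, we differentiate $t\mapsto\phi(X^t(T))$ by means of \eqref{eq:stopped} and condition the derivative on $\cF_t$. For $s<T$, this gives
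\[
\bE[\phi(X(T))\mid\cF_s]=P_{T-s}\phi(X(s))+\bE\Big[\int_s^T\ip{\nabla^\eps P_{T-t}\phi(X(t))}{u(t)}\dd t\Bigm|\cF_s\Big].
\]
By \eqref{eq:bismut} and \eqref{eq:smoothing}, the identity is stable under bounded pointwise limits, so it holds for $\phi=f$. Multiplying by $e^{-\lambda T}$ and integrating over $T>s$, we find
\[
e^{-\lambda s}v(X(s))=\bE\Big[\int_s^\infty e^{-\lambda t}\big[f(X(t))-\ip{\nabla^\eps v(X(t))}{u(t)}\big]\dd t\Bigm|\cF_s\Big].
\]
This is the martingale property, and only the dynamics after time $s$ were used.
\end{proof}

We keep the notation $v$ and $f$, and let $\Gamma$ be as in Lemma \ref{lem:resolvent}. We set
\[
\kappa=\frac{1-\sigma}2,\qquad\alpha=\frac{\alpha_0\kappa}{\kappa+\theta+\beta},\qquad\mathsf p(z)=\|D_zv\|_\infty\quad(z\in E).
\]
Thus $\mathsf p$ is a continuous seminorm on $E$. With suprema over $0\le r\le1$ and $|k|\le1$, we define
\[
M=\sup\mathsf p(e^{rA}B_\eps k),\qquad\Theta=\sup r^{1-\kappa}\mathsf p(Ae^{rA}B_\eps k),\qquad\Phi=1+M+\|f\|_\infty+[f]_\alpha .
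\]
These quantities are finite by Lemma \ref{lem:resolvent}. Our aim is to bound them independently of the regularization.

\begin{lemma}\label{lem:Gamma}
For $\delta\in(0,1]$, we have $\Gamma\le C\delta^{1/2}\Phi+C_{\delta,\lambda}$. The constant $C_{\delta,\lambda}$ is independent of $\eps$ and depends on $F$ only through $L$. Under \eqref{eq:stable}, it is independent of $\lambda$.
\end{lemma}

\begin{proof}
The stochastic integral in \eqref{eq:bismut} is centered. Hence \eqref{eq:duhamel} gives
\[
\Gamma\le C\delta^{1/2}\|f\|_\infty+C\delta^{-1/2}\sup_y\|v(y+W_A(\delta))-v(y)\|_{L^2(\Omega)} .
\]
The supremum is at most $2L/\lambda$, which proves the first claim.

Now assume \eqref{eq:stable}, and fix $y\in\Hbar$, $z\in H$ and $T\ge1$. Let $X$ start at $y$ and, on $[0,T]$, use the feedback
\[
u(t)=\int_0^1D_pF\big(X(t),(1-s)p(t)+s\tilde p(t)\big)\dd s,
\]
where $p=\nabla^\eps v(X)$, $\tilde p=\nabla^\eps v(\tilde X)$ and $\tilde X(t)=X(t)+e^{tA}z$. Then $\tilde X$ is the state started at $y+z$ with the same control. The integrands in \eqref{eq:martingale} for $\tilde X$ and $X$ differ by $e^{-\lambda s}[F(\tilde X,\tilde p)-F(X,\tilde p)]$. Therefore, for some $c>0$,
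\[
|v(y+z)-v(y)|\le LT+\Gamma|e^{TA}z|_E\le LT+Ce^{-cT}\Gamma|z| .
\]
We insert $z=W_A(\delta)$, and choose $T=T(\delta)$ so large that the term containing $\Gamma$ can be absorbed.
\end{proof}

Next, fix $x\in\Hbar$. Let $X$ start at $x$ and, on $[0,1]$, use the feedback $u=D_pF(X,p)$, where $p=\nabla^\eps v(X)$. Then $|u|\le L$. We define $q(t)\in E^*$ and $m(t)\in H$ by
\[
\ip{q(t)}{z}=e^{-\lambda t}\,\bE[D_zv(X(t))],\qquad m(t)=e^{-\lambda t}\,\bE\big[D_xF(X(t),p(t))\big].
\]
The function $m$ is bounded in $H$, but this bound depends on the regularization. Hypothesis \ref{hp:F} controls only its component along $N$:
\begin{equation}\label{eq:m_on_N}
|\ip{m(t)}{n}|\le L\Phi|n|\qquad\text{for }n\in N.
\end{equation}

\begin{lemma}[Adjoint equation]\label{lem:adjoint}
For $z\in E$ and $0\le t\le t'\le1$,
\[
\ip{q(t)}{z}=\ip{q(t')}{e^{(t'-t)A}z}+\int_t^{t'}\ip{m(r)}{e^{(r-t)A}z}\dd r .
\]
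\end{lemma}

\begin{proof}
For $r\ge t$ and $\eta\in(0,1)$, let $X_\eta(r)=X(r)+\eta e^{(r-t)A}z$ and $p_\eta=\nabla^\eps v(X_\eta)$. The process $X_\eta$ solves the state equation with the same control $u$. By \eqref{eq:Dv_holder}, we have $|p_\eta-p|=O(\eta^{3/4})$ uniformly on $[t,1]\times\Omega$. Since $u=D_pF(X,p)$, Taylor's formula gives
\[
F(X_\eta,p_\eta)-F(X,p)-\ip{p_\eta-p}{u}=\eta\ip{D_xF(X,p)}{e^{(r-t)A}z}+O(\eta^{3/2}).
\]
We subtract the martingale identities for $X_\eta$ and $X$ on $[t,t']$, divide by $\eta$, and let $\eta\to0$.
\end{proof}

The following estimate is the core of the proof. It bounds time averages of $m$ without any bound on $D_xF$.

\begin{proposition}[Window estimate]\label{prop:window}
Let $0<\tau\le\frac15$. Let $\zeta\in C^1([0,1];\cH)$ be supported in $[\tau,4\tau]$, with $\|\zeta(t)\|_\tau+\tau\|\zeta'(t)\|_\tau\le R$ for all $t$. Then
\[
\Big|\int_0^1\ip{m(t)}{\zeta(t)}\dd t\Big|\le C\tau R\,\Phi .
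\]
\end{proposition}

\begin{proof}
We may replace $\zeta$ by $e^{\delta A}\zeta$ and let $\delta\to0$ at the end, since this changes $R$ by a bounded factor. Thus we may assume that $w=\zeta'-A\zeta$ is continuous with values in $E$, and that $\zeta(r)=\int_0^re^{(r-t)A}w(t)\dd t$. Put $\bar t=5\tau$. We apply Lemma \ref{lem:adjoint} with $z=w(t)$ and $t'=\bar t$, and integrate in $t$. As $\zeta(\bar t)=0$, we obtain
\[
\int_0^1\ip{m(t)}{\zeta(t)}\dd t=\int_0^{\bar t}\ip{q(t)}{w(t)}\dd t .
\]

\noindent\textbf{Step 1: A representation formula.}
For $t<T\le\bar t$, define
\[
h_{t,T}(r)=\frac2{T-t}\,\mathbf 1_{[(t+T)/2,\,T]}(r)\,G^{-1}e^{(r-t)A}w(t),\qquad\xi_{t,T}=\int_0^T\ip{h_{t,T}}{\dd W}.
\]
Then $\cG_Th_{t,T}=e^{(T-t)A}w(t)$. We use \eqref{eq:duhamel} with $\delta=\bar t-t$, and apply \eqref{eq:bismut} conditionally on $\cF_t$. This gives $\int_0^{\bar t}\ip{q}{w}\dd t=I_1+I_2$, where
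\[
I_1=e^{-\lambda\bar t}\int_\tau^{4\tau}\bE\big[v(X^t(\bar t))\,\xi_{t,\bar t}\big]\dd t,\qquad I_2=\int_0^{\bar t}e^{-\lambda T}\int_0^T\bE\big[f(X^t(T))\,\xi_{t,T}\big]\dd t\dd T .
\]
Let $a(t,s)=|e^{sA/2}w(t)|_E$. By the definition of $\|\cdot\|_\tau$ and \eqref{eq:analytic},
\begin{equation}\label{eq:a}
\begin{gathered}
\|h_{t,t+s}\|_{L^2}\le Cs^{-1/2}a(t,s),\qquad\int_0^{\bar t}a(t,s)^2\dd s\le CR^2,\\
a(t,s)\le C\tau^{-1/2}R\quad\text{for }\tau\le s\le\bar t .
\end{gathered}
\end{equation}
We also set $h_T=\int_0^Th_{t,T}\dd t$, so that $\int_0^T\xi_{t,T}\dd t=\int_0^T\ip{h_T}{\dd W}$.

\smallskip
\noindent\textbf{Step 2: The term $I_1$.}
We have $\cG_{\bar t}h_{\bar t}=\zeta(\bar t)=0$. Hence the centered variable $\int_0^{\bar t}\ip{h_{\bar t}}{\dd W}$ is uncorrelated with $X^0(\bar t)=e^{\bar tA}x+W_A(\bar t)$. The two are jointly Gaussian, so they are independent. We may therefore subtract $v(X^0(\bar t))$ from $v(X^t(\bar t))$ in $I_1$. By \eqref{eq:stopped}, the difference is at most $LM\bar t$ in absolute value. By \eqref{eq:a}, $\|h_{t,\bar t}\|_{L^2}\le CR/\tau$ for $t\le4\tau$. Thus $|I_1|\le C\tau RM$.

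\smallskip
\noindent\textbf{Step 3: The term $I_2$.}
By Lemma \ref{lem:switch}, replacing $f(X^t(T))$ by $f(X(T))$ changes $I_2$ by at most
\[
C\Phi\int_\tau^{4\tau}\int_0^{\bar t}s^{\alpha(1-\sigma)-1/2}a(t,s)\dd s\dd t\le C\tau R\,\Phi,
\]
where we used the Cauchy--Schwarz inequality and \eqref{eq:a}. After the replacement, the first factor no longer depends on $t$. The resulting term is therefore at most $\|f\|_\infty\int_0^{\bar t}\|h_T\|_{L^2}\dd T$ in absolute value.

The function $h_{T-s,T}$ vanishes at $T-\rho$ unless $s\ge2\rho$. Consequently,
\[
|h_T(T-\rho)|\le C\int_\rho^Ta(T-s,s)\,\frac{\dd s}s .
\]
Hardy's inequality $\int_0^\infty\big(\int_\rho^\infty g(s)\frac{\dd s}s\big)^2\dd\rho\le4\int_0^\infty g(s)^2\dd s$ gives $\|h_T\|_{L^2}^2\le C\int_0^Ta(T-s,s)^2\dd s$. Hence
\[
\int_0^{\bar t}\|h_T\|_{L^2}\dd T\le C\tau^{1/2}\Big(\int_\tau^{4\tau}\int_0^{\bar t}a(t,s)^2\dd s\dd t\Big)^{1/2}\le C\tau R .\qedhere
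\]
\end{proof}

\begin{proposition}[A priori estimate]\label{prop:apriori}
The functions $v$ and $\nabla^\eps v$ satisfy Theorem \ref{thm:main}(ii), with $C_*$ and $\cK$ independent of $\eps$.
\end{proposition}

\begin{proof}
\textbf{Step 1: $\Phi\le C(1+\Theta+\Gamma)$.}
Let $|k|\le1$ and $0<r\le1$. Since $e^{rA}B_\eps k-B_\eps k=\int_0^rAe^{sA}B_\eps k\dd s$ in $E$, we have
\begin{equation}\label{eq:approx}
\mathsf p(e^{rA}B_\eps k-B_\eps k)\le\kappa^{-1}\Theta r^\kappa .
\end{equation}
Together with $\mathsf p(e^AB_\eps k)\le C\Gamma$, this gives $M\le C(\Theta+\Gamma)$. Also, $\|f\|_\infty\le L(1+M)$. By \eqref{eq:approx}, \eqref{eq:Dv_holder} and \eqref{eq:analytic},
\[
|\nabla^\eps v(x+y)-\nabla^\eps v(x)|\le C(1+\Theta+\Gamma)\big(r^\kappa+r^{-\theta-\beta}|y|_{\Hbar}^{\alpha_0}\big).
\]
For $0<|y|_{\Hbar}\le1$ we take $r=|y|_{\Hbar}^{\alpha/\kappa}$, and for $|y|_{\Hbar}>1$ we use the bound on $M$. In both cases,
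\begin{equation}\label{eq:grad_holder}
|\nabla^\eps v(x+y)-\nabla^\eps v(x)|\le C(1+\Theta+\Gamma)|y|_{\Hbar}^\alpha .
\end{equation}
Hypothesis \ref{hp:F} now gives $[f]_\alpha\le C(1+\Theta+\Gamma)$.

\smallskip
\noindent\textbf{Step 2: $\Theta\le C\tau_0^\kappa\Phi+C_{\tau_0}\Gamma$ for every $\tau_0\le\frac15$.}
Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[4,\infty)$. Put
\[
\tau_i=2^{-i}\tau_0,\qquad\psi(t)=\chi(t/\tau_0),\qquad\psi_i(t)=\chi(t/\tau_i)-\chi(t/\tau_{i+1}).
\]
Then $\psi_i$ is supported in $[\tau_i,4\tau_i]$, and $\sum_{i\ge0}\psi_i=\psi$ on $(0,1]$. Let $z=Ae^{rA}B_\eps k$ with $0<r\le1$ and $|k|\le1$. We apply Lemma \ref{lem:adjoint} on $[0,t]$ and integrate against $-\psi'(t)\dd t$. This gives
\[
D_zv(x)=-\int_0^1\psi'(t)\ip{q(t)}{e^{tA}z}\dd t+\sum_{i\ge0}\int_0^1\ip{m(t)}{\psi_i(t)e^{tA}z}\dd t .
\]
By \eqref{eq:analytic}, the first term is at most $C_{\tau_0}\Gamma$ in absolute value.

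In the $i$-th term of the sum, we write $\psi_i(t)e^{tA}z=\zeta_i(t)+n_i(t)$, where $\zeta_i(t)=\psi_i(t)\pi_{\tau_i}e^{tA}z$ and $n_i(t)\in N$. Lemma \ref{lem:split}, with $j=1$ and $j=2$, shows that
\[
\|\zeta_i(t)\|_{\tau_i}+\tau_i\|\zeta_i'(t)\|_{\tau_i}+|n_i(t)|\le C\tau_i^{-1/2}(\tau_i+r)^{-1/2-\sigma}.
\]
By Proposition \ref{prop:window} and \eqref{eq:m_on_N}, the $i$-th term is at most
\[
C\Phi\,\tau_i^{1/2}(\tau_i+r)^{-1/2-\sigma}\le C\Phi\,\tau_i^\kappa\,r^{-\sigma-\kappa}=C\Phi\,\tau_i^\kappa\,r^{\kappa-1}
\]
in absolute value. We sum over $i$, multiply by $r^{1-\kappa}$, and take the supremum over $x$, $k$ and $r$.

\smallskip
\noindent\textbf{Step 3: Conclusion.}
For a small fixed $\tau_0$, Steps 1 and 2 give $\Phi+\Theta\le C(1+\Gamma)$. Lemma \ref{lem:Gamma}, with a small fixed $\delta$, then bounds $\Phi+\Theta+\Gamma$ by a constant with the dependencies stated in Theorem \ref{thm:main}(ii). The two inequalities in \eqref{eq:estimates} follow from \eqref{eq:v_holder} and \eqref{eq:grad_holder}.

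The functionals $z\mapsto D_{e^{\eps A}z}v(x)$ lie in a fixed ball of $E^*$. By \eqref{eq:approx}, for every $r\in(0,1]$ the vector $\nabla^\eps v(x)$ lies within distance $\kappa^{-1}\Theta r^\kappa$ of the image of this ball under $(e^{rA}B)^*\colon E^*\to K$. That operator is compact by Lemma \ref{lem:trace}(iii). Hence all these vectors lie in a fixed totally bounded set, and we take $\cK$ to be its closure.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Uniqueness follows from Lemma \ref{lem:max}, applied to the difference of two solutions. The same lemma gives $\lambda\|v\|_\infty\le L$.

\smallskip
\noindent\textbf{Step 1: Smooth $F$.}
Let $v_\eps$ be the solutions of Section \ref{sec:aux}. By Proposition \ref{prop:apriori} and the separability of $\Hbar$, along a sequence $\eps\to0$ we have $v_\eps\to v$ and $\nabla^\eps v_\eps\to\bar p$ uniformly on compact sets. Since $B_\eps k\to Bk$ in $\Hbar$, we may pass to the limit in
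\[
v_\eps(x+B_\eps k)-v_\eps(x)=\int_0^1\ip{\nabla^\eps v_\eps(x+sB_\eps k)}{k}\dd s .
\]
This shows that $\bar p=\nabla^Bv$. The estimates \eqref{eq:estimates} pass to the limit, and $v=T_\lambda[F(\cdot,\nabla^Bv)]$ by dominated convergence. For a fixed bounded control and $t>0$, the state with $B_\eps$ converges in $H$ to the state with $B$. The processes \eqref{eq:martingale} therefore converge in $L^1(\Omega)$ at each time, which proves (iii).

\smallskip
\noindent\textbf{Step 2: Stability.}
Let $(x_i)$ be dense in $\Hbar$. Define a finite measure on $H$ by $\mu_0(S)=\sum_i2^{-i}T_1\mathbf 1_S(x_i)$. Let $F_j$ and $F$ satisfy Hypothesis \ref{hp:F} with a common constant. Assume that $F_j(x,\cdot)\to F(x,\cdot)$ pointwise for $\mu_0$-almost every $x$, and that the equations for $F_j$ have solutions $v_j$ satisfying \eqref{eq:estimates} uniformly in $j$.

As in Step 1, a subsequence of $(v_j,\nabla^Bv_j)$ converges pointwise to some $(v,\nabla^Bv)$. Then $F_j(\cdot,\nabla^Bv_j)\to F(\cdot,\nabla^Bv)$ boundedly and $\mu_0$-almost everywhere. Hence $v=T_\lambda[F(\cdot,\nabla^Bv)]$ at each $x_i$, and everywhere by \eqref{eq:v_holder}. Thus $v$ is the solution for $F$, and by uniqueness the whole sequence converges.

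\smallskip
\noindent\textbf{Step 3: General $F$.}
Fix an initial state and a bounded control. Let $\mu$ be the sum of $\mu_0$ and the measure $S\mapsto\bE\int_0^\infty e^{-t}\mathbf 1_S(X(t))\dd t$. We claim that there are smooth $F_j$, satisfying Hypothesis \ref{hp:F} with constant $2L$, such that $F_j(x,\cdot)\to F(x,\cdot)$ for $\mu$-almost every $x$.

Write $x=y+n$ with $y\in N^\perp$ and $n\in N$. The functions of $(n,p)$ that satisfy the three bounds with constant $2L$ form a convex set, which is compact and metrizable for pointwise convergence. The map $y\mapsto F(y+\cdot,\cdot)$ into this set is Borel. It is therefore a pointwise limit of simple maps $\sum_i\mathbf 1_{S_i}(y)F(y_i+\cdot,\cdot)$. In each simple map, we compose the functions $F(y_i+\cdot,\cdot)$ with finite-rank orthogonal projections in $n$ and in $p$, and mollify at a radius at most one. We use the same projections and mollifier for all $i$. We also approximate $(\mathbf 1_{S_i})$ in $\mu$-measure by a partition of unity that consists of smooth cylindrical functions with bounded derivatives. A diagonal sequence proves the claim. The construction preserves the bound on $F(x,p)-F(x',p)$ in \eqref{eq:stable}.

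Steps 1 and 2 now give (i) and (ii). By the choice of $\mu$, the processes \eqref{eq:martingale} for $F_j$ converge in $L^1(\Omega)$ to the one for $F$. By uniqueness, $v$ does not depend on $\mu$. Hence (iii) holds for every initial state and every bounded control.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{sec:proof_converse}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The solution for $\bar\ell$ is $v=T_\lambda[\bar\ell\circ\cP]$. The Uniform Boundedness Principle, applied to the difference quotients of $v$, gives $\|\nabla^Bv\|_\infty\le C\|\bar\ell\|_\infty$. Fix $t\le1$, $|k|\le1$, and $y\in H$ such that $\eta=\cP^*y$ satisfies $\ip{Q_t\eta}{\eta}\le1$. Put
\[
\varphi(r)=\ip{e^{rA}Bk}{\eta},\qquad\varrho(r)=\exp\big(-\lambda r-\tfrac12\ip{Q_r\eta}{\eta}\big).
\]
The function $\varphi\varrho$ is integrable on $(0,\infty)$. Near $0$ this follows from \eqref{eq:analytic}, and for $r\ge1$ from \eqref{eq:smoothing} with $\phi=\sin\ip{\cdot}{\eta}$.

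For $\bar\ell=\cos\ip{\cdot}{y}$, we have $v(sBk)=\int_0^\infty\cos(s\varphi)\varrho\dd r$. Hence $\big|\int_0^\infty\varphi\sin(s\varphi)\varrho\dd r\big|\le C$ for all $s$. Let $S=\max_{[t/2,t]}|\varphi|$, and suppose that $S\ge1$. Averaging against $Se^{-Ss}\dd s$ on $(0,\infty)$ gives
\[
\int_0^\infty\frac{S\varphi^2}{S^2+\varphi^2}\,\varrho\dd r\le C,\qquad\text{and therefore}\qquad\int_{t/2}^t\varphi^2\dd r\le CS .
\]
By Lemma \ref{lem:trace}, we have $|\ip z\eta|\le C\|z\|_t$ for $z\in\cH$, and so $t^l|\varphi^{(l)}|\le C_lt^{-\nu}$ on $[t/2,t]$. Then \eqref{eq:LK} gives $t|\varphi'|\le C_lSt^{-\nu/l}$ there. Thus $|\varphi|\ge S/2$ on a subinterval of length $c_lt^{1+\nu/l}$, with $c_l>0$. We conclude that $S\le C_lt^{-1-\nu/l}$, and this bound is trivial if $S<1$.

By homogeneity, $|(\cP e^{tA}B)^*y|\le C_lt^{-1-\nu/l}|(\cP Q_t\cP^*)^{1/2}y|$ for all $y\in H$. This is the dual form of $\Sg$ with $\gamma=1+\nu/l$, see \cite[Appendix B]{DPZa14}. Since $l\ge2$ is arbitrary, the theorem follows.
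\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Verification and Feedback}
In this subsection we assume Hypothesis \ref{hp:system} and $\Sg$ with $\gamma<1$. We use two standard facts about controls that are bounded by a fixed constant. First, \eqref{eq:state} gives
\begin{equation}\label{eq:increments}
\bE|X(t)-X(s)|_{\Hbar}\le|e^{tA}x-e^{sA}x|_{\Hbar}+C_T(t-s)^{1/2},\qquad s\le t\le T\wedge(s+1).
\end{equation}
Here $C_T$ is independent of $T$ if $e^{tA}$ is exponentially stable. Second, the control term in \eqref{eq:state} stays in a compact subset of $C([0,\infty);H)$, because the semigroup is compact and $\theta<1$. By the theorems of Prokhorov and Skorokhod, every sequence $(X_j,u_j)$ with a common initial state therefore has a subsequence that converges, on a new probability space, to a controlled pair $(X,u)$. More precisely, almost surely $X_j-X\to0$ in $L^2_{\mathrm{loc}}([0,\infty);H)$ and $u_j\to u$ weakly in $L^2_{\mathrm{loc}}([0,\infty);K)$.

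\begin{corollary}\label{cor:control}
Let $\ell_0\in B_b(H)$ be Lipschitz along $N$, for instance $\ell_0=\bar\ell\circ\cP$ with $\bar\ell\in B_b(H)$. Let $v_\lambda$ be the solution for $F=\ell_0+\Hmin$.
\begin{enumerate}[(i)]
\item We have $V_\lambda=v_\lambda$. A control $u\in\cU$ is optimal if and only if $u(t)$ minimizes $\Hcv(\nabla^Bv_\lambda(X(t));\cdot)$ for almost every $t$, almost surely.
\item Suppose that $\Hcv(p;\cdot)$ has a minimizer $\psi(p)$ that is continuous in $p$. Then the closed-loop equation $u=\psi(\nabla^Bv_\lambda(X))$ has a weak solution, and this solution is optimal.
\item Suppose that $e^{tA}$ is exponentially stable. Then there is $c\in\bR$ such that, for all $x\in\Hbar$,
\[
\lim_{\lambda\downarrow0}\lambda V_\lambda(x)=c=\inf_{u\in\cU}\limsup_{T\to\infty}\frac1T\,\bE\int_0^T\big[\ell_0(X(t))+\ell_1(u(t))\big]\dd t .
\]
Moreover, some function $w$ satisfying \eqref{eq:estimates} solves the ergodic equation
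\[
w=P_Tw+\int_0^TP_t\big[\ell_0+\Hmin(\nabla^Bw)-c\big]\dd t,\qquad T>0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Delta(t)=\Hcv(p(t);u(t))-\Hmin(p(t))\ge0$. Theorem \ref{thm:main}(iii) gives
\[
J_\lambda(x;u)=v_\lambda(x)+\bE\int_0^\infty e^{-\lambda t}\Delta(t)\dd t .
\]
For $\delta\in(0,1)$, choose a countably valued Borel map $\psi_\delta\colon K\to U$ with $\Hcv(p;\psi_\delta(p))\le\Hmin(p)+\delta$. Define $u(t)=\psi_\delta(p(i\delta))$ recursively on the intervals $[i\delta,(i+1)\delta)$. Then $\Delta(t)\le\delta+C|X(t)-X(i\delta)|_{\Hbar}^\alpha$ there, and $\Delta$ is bounded. By \eqref{eq:increments}, the costs of these controls tend to $v_\lambda(x)$. This proves (i).

For (ii), take $\psi_\delta=\psi$, which is uniformly continuous on $\cK$. Then $u-\psi(p)\to0$ in measure as $\delta\to0$. Hence every limit pair solves the closed-loop equation.

For (iii), note that \eqref{eq:stable} holds. Along a subsequence of any sequence $\lambda\downarrow0$, we thus have $\lambda v_\lambda(0)\to c$, $v_\lambda-v_\lambda(0)\to w$ and $\nabla^Bv_\lambda\to\nabla^Bw$ pointwise. Passing to the limit in \eqref{eq:martingale} with $u=0$ gives the ergodic equation. For $u\in\cU$, it gives
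\[
\bE\int_0^T\big[\ell_0(X)+\ell_1(u)\big]\dd t=cT+w(x)-\bE[w(X(T))]+\bE\int_0^T\Delta(t)\dd t,
\]
where $\Delta$ is now formed with $\nabla^Bw$. The term $\bE[w(X(T))]$ is bounded in $T$. The piecewise constant controls above, formed with $\nabla^Bw$, make $\sup_t\bE[\Delta(t)]$ arbitrarily small. Hence $c$ is the optimal average cost, and in particular it does not depend on the subsequence.
\end{proof}

Since $F$ may couple a rough dependence on the state with the gradient, the theorem also applies to discontinuous output feedbacks.

\begin{corollary}\label{cor:feedback}
Let $b\colon H\to K$ be bounded and Borel, and let $x\in\Hbar$. Then
\[
\dd X=\big(AX+Bb(\cP X)\big)\dd t+G\dd W,\qquad X(0)=x,
\]
has a weak mild solution, which is unique in law.
\end{corollary}

\begin{proof}
Let $\phi$ be bounded and Lipschitz on $\Hbar$, and let $v_\lambda$ be the solution for $F(x,p)=\phi(x)+\ip{b(\cP x)}{p}$. By Theorem \ref{thm:main}(iii), every weak solution satisfies
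\[
\bE\Big[\int_0^\infty e^{-\lambda t}\phi(X(s+t))\dd t\Bigm|\cF_s\Big]=v_\lambda(X(s))\qquad\text{for all }\lambda>0,\ s\ge0 .
\]
The Laplace transform is injective and the paths are continuous. By induction on the number of times, this identity therefore determines the finite-dimensional distributions.

For existence, choose Lipschitz maps $b_j$ such that $|b_j|\le L\coloneqq\|b\|_\infty$ and $g_j\coloneqq|b_j-b|\circ\cP\to0$ $\mu_0$-almost everywhere. Let $w_j$ be the solution for $\lambda=1$ and $F_j(x,p)=g_j(x)+L|p|$. By Theorem \ref{thm:main}(iii) and Step 2 of its proof,
\begin{equation}\label{eq:krylov}
\sup_{|u|\le L}\bE\int_0^\infty e^{-t}g_j(X(t))\dd t\le w_j(x)\longrightarrow0 .
\end{equation}
Let $X_j$ be the solution for the feedback $u_j=b_j(\cP X_j)$, obtained by Picard iteration, and let $(X,u)$ be a limit pair. For every $i$,
\[
|u_j-b(\cP X)|\le g_j(X_j)+g_i(X_j)+|b_i(\cP X_j)-b_i(\cP X)|+g_i(X).
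\]
We let $j\to\infty$ and then $i\to\infty$. By \eqref{eq:krylov}, $u=b(\cP X)$.
\end{proof}

\subsection{Stochastic Heat Equation with Boundary Control}
Let $\cO\subset\bR^d$ be a bounded, connected open set with smooth boundary and outer normal $\mathbf n$. We consider
\[
\dd y=\Delta y\dd t+(-\Delta)^{-\beta}\dd W\quad\text{in }\cO,\qquad y=u\quad\text{on }\partial\cO,
\]
where $\beta\ge0$ and $1+2\beta>d/2$. Here $H=\Xi=L^2(\cO)$ and $K=L^2(\partial\cO)$. The operator $A$ is the Dirichlet Laplacian, $G=(-A)^{-\beta}$, and $\ip{Bk}{\phi}=-\int_{\partial\cO}k\,\partial_{\mathbf n}\phi$. We have $B\in\cL(K,H_{-\theta})$ for every $\theta>\frac34$, see \cite[Appendix C]{FaGoSw17}. Thus Hypothesis \ref{hp:system} holds.

\begin{proposition}\label{prop:heat}
Condition $\Sg$ holds for some $\gamma<1$ in each of the following cases:
\begin{enumerate}[(a)]
\item $\cP$ is the orthogonal projection onto a finite-dimensional subspace of $H_s$, where $s>\frac14$;
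\item $\cP x=\mathbf 1_{\cO_0}x$, where $\cO_0$ is an open set whose closure lies in $\cO$.
\end{enumerate}
\end{proposition}

\begin{proof}
We verify \eqref{eq:quotient}, using $\|z\|_t\le Ct^{-1/2}|z|_{H_{\beta+1}}$.

Case (a) is due to \cite{GoMa23}. Since $H_{\beta+1}$ is dense in $H$, the map $\cP\colon H\to\im\cP$ has a linear right inverse with values in $H_{\beta+1}$. Hence
\begin{equation}\label{eq:finite_rank}
d_t(e^{tA}Bk)\le Ct^{-1/2}|\cP e^{tA}Bk| .
\end{equation}
Moreover, $|\cP e^{tA}Bk|\le Ct^{-(\theta-s)^+}|k|$, and we can choose $\theta<s+\frac12$.

In case (b), let $y(t)=e^{tA}Bk$ for $t>0$ and $y(t)=0$ for $t<0$. The norm of $y$ in $L^1((-1,2)\times\cO)$ is at most $C|k|$. Since $\ip{Bk}{\phi}=0$ for $\phi\in C_c^\infty(\cO)$, the function $y$ solves the heat equation in $(-1,2)\times\cO$ in the sense of distributions. Take $\chi\in C_c^\infty(\cO)$ with $\chi=1$ on $\cO_0$. Interior estimates for the heat equation give $|\chi y(t)|_{H_{\beta+1}}\le C|k|$ for $t\le1$. As $\cP(\chi y(t))=\cP y(t)$, we obtain \eqref{eq:quotient} with $\gamma=\frac12$.
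\end{proof}

Theorem \ref{thm:main} and Corollaries \ref{cor:control} and \ref{cor:feedback} therefore apply in both cases, in every dimension and for every admissible $\beta$. For example, $\ell_0$ may be the indicator of the set of states that exceed a threshold on a subset of $\cO_0$ of positive measure. The feedback may be a thermostat $u=-k_0\operatorname{sign}\int_{\cO_0}y$ with $k_0\in K$.

We now compare with the lifting. Fix $\rho>0$, and define $\Upsilon\colon H\to L^2((0,\infty),e^{-\rho s}\dd s;H)$ by $\Upsilon x=(\cP e^{sA}x)_{s>0}$. By the \emph{lifted condition} we mean $\Sg$ for some $\gamma<1$, with $\Upsilon$ in place of $\cP$. It is contained in \cite[Hypothesis 3.11]{BoFu26}. Let $\mu_i$ be the distinct eigenvalues of $-A$, and let $\Pi_i$ be the corresponding spectral projections.

\begin{proposition}\label{prop:lifting}
Let $\cP\in\cL(H)$ be arbitrary. The lifted condition holds if and only if $\cP\Pi_i=0$ for all but finitely many $i$.
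\end{proposition}

\begin{proof}
Suppose that $\cP=\cP\Pi$ for a finite sum $\Pi$ of the $\Pi_i$. Then $\Upsilon=\Upsilon\Pi$ and $\|\Pi e^{tA}Bk\|_t\le Ct^{-1/2}|k|$, so the lifted condition holds.

Conversely, assume the lifted condition. Let $\cP\Pi_i\ne0$ and $\mu_i\ge1$, and pick a unit vector $\phi\in\im(\Pi_i\cP^*)$. If $\Upsilon x=0$, then $\sum_je^{-\mu_js}\cP\Pi_jx=0$ for all $s>0$. By uniqueness of Dirichlet series, $\cP\Pi_ix=0$. Hence $\phi\perp\ker\Upsilon$.

As in \eqref{eq:energy}, there is $h$ with $\|h\|_{L^2}\le\kappa_0t^{-\gamma}|k|$ and $\cG_th-e^{tA}Bk\in\ker\Upsilon$. Thus
\[
e^{-\mu_it}\ip{Bk}{\phi}=\ip{\cG_th}{\phi}\le Ct^{1/2-\gamma}|k| .
\]
With $t=1/\mu_i$, this gives $|\partial_{\mathbf n}\phi|_K\le C\mu_i^{\gamma-1/2}$. On the other hand, Rellich's identity for normalized Dirichlet eigenfunctions states that
\[
2\mu_i=\int_{\partial\cO}(\xi\cdot\mathbf n)\,|\partial_{\mathbf n}\phi(\xi)|^2\dd S(\xi).
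\]
So $\mu_i\le C\mu_i^{2\gamma-1}$. Since $\gamma<1$, this leaves only finitely many $i$.
\end{proof}

Finite sums of eigenfunctions are real analytic in $\cO$. The lifted condition therefore fails as soon as $\im\cP^*$ contains a nonzero function that vanishes on a nonempty open subset of $\cO$.

Finally, the mean temperature shows that Theorem \ref{thm:main} does not extend to $\gamma=1$.

\begin{proposition}\label{prop:critical}
Let $\cO=(0,\pi)$ and $\beta=0$, and let $\cP$ be the orthogonal projection onto the constants. Then $\Sg$ holds with $\gamma=1$. However, there is $\bar\ell\in\UCb(H)$ such that \eqref{eq:HJB} with $F(x,p)=\bar\ell(\cP x)$ has no mild solution for any $\lambda>0$.
\end{proposition}

\begin{proof}
Let $k\in K=\bR^2$ be the unit datum at one endpoint. A sine expansion gives, for $t\le1$,
\[
\varphi(t)\coloneqq\ip{e^{tA}Bk}{\mathbf 1}=\frac4\pi\sum_{j\text{ odd}}e^{-j^2t}\asymp t^{-1/2},\qquad\varsigma(t)^2\coloneqq\ip{Q_t\mathbf 1}{\mathbf 1}\asymp t .
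\]
The first claim follows from \eqref{eq:finite_rank}.

Let $g$ be odd, with $g(r)=1/\log(1/r)$ on $(0,1/e]$ and $g=1$ on $[1/e,\infty)$. Set $\bar\ell(x)=g(\ip{x}{\mathbf 1})$ and $v=T_\lambda[\bar\ell\circ\cP]$. With $Y$ a standard normal variable,
\[
v(sBk)=\int_0^\infty e^{-\lambda t}\,\bE\big[g(s\varphi(t)+\varsigma(t)Y)\big]\dd t .
\]
Since $g$ is nondecreasing and $\varphi>0$, Fatou's lemma gives, for some $c,t_0>0$,
\[
\liminf_{s\downarrow0}\frac{v(sBk)-v(0)}s\ge\int_0^\infty e^{-\lambda t}\,\frac{\varphi(t)}{\varsigma(t)}\,\bE\big[Yg(\varsigma(t)Y)\big]\dd t\ge c\int_0^{t_0}\frac{\dd t}{t\log(1/t)}=\infty .\qedhere
\]
\end{proof}

\end{document}
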